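# Minimax rates for adversarially robust linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness to adversarial inputs is often expected to require additional training data. We determine how much data it requires in linear regression, with no model for the noise and no constraint on the parameter. For $n$ samples in dimension $d$ and $\ell_p$ attacks of radius $\delta$, with $2\le p\le\infty$, the minimax excess adversarial risk is, up to universal constants,
$$\min\Big\{1,\ \frac dn,\ \frac{p}{\delta^2n},\ \frac1\delta\sqrt{\frac{\log(e+\delta d/\sqrt n)}{n}}\Big\}.$$
The lower bound applies to all predictors, linear or not. The upper bound is attained by ordinary adversarial training with its predictions clipped to the range of the labels. In particular, Euclidean attacks allow a dimension-free rate of order $1/n$, which is impossible for the clean risk. We also prove that, up to constants, $\ell_2$ is the statistically easiest attack norm and $\ell_1$ the hardest.

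## 1 Introduction

A predictor that is accurate on clean inputs can fail when those inputs are slightly altered. The standard defense is adversarial training [1], which fits the model to the worst perturbation of each training point. Robustness on the training set need not carry over to new data, and in some models robust generalization provably needs more samples than standard generalization [2].

Linear regression is a natural place to quantify this cost. Given data $(x_i,y_i)_{i=1}^n$, adversarial training solves
$$\min_{\beta\in\mathbb R^d}\ \sum_{i=1}^n\max_{\|\Delta x_i\|\le\delta}\big(y_i-(x_i+\Delta x_i)^\top\beta\big)^2. \tag{1}$$
Much is known about (1) as an optimization problem and about its behavior on Gaussian data. To our knowledge, two basic statistical questions have remained open. How fast can any method approach the best adversarial risk of a linear predictor when the distribution is unknown? Does adversarial training attain this rate? We answer both for $\ell_1$ attacks and for all $\ell_p$ attacks with $2\le p\le\infty$.

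### 1.1 Setup

Let $\|\cdot\|$ be the attack norm on $\mathbb R^d$ and $\|\cdot\|_*$ its dual. For $\ell_p$ attacks the dual norm is $\ell_q$, where $1/p+1/q=1$. The training points are independent copies of $(x,y)\in\mathbb R^d\times[-1,1]$. The *adversarial risk* of a Borel predictor $h:\mathbb R^d\to\mathbb R$ is
$$R(h)=\mathbb E\sup_{\|\Delta x\|\le\delta}\big(y-h(x+\Delta x)\big)^2 .$$
We write $R(\beta)$ when $h(x)=x^\top\beta$, and define the *excess adversarial risk* by $\mathcal E(h)=R(h)-\inf_{\beta\in\mathbb R^d}R(\beta)$. For linear predictors the inner problem has a known closed form [3].

**Lemma 1** (Dual formulation). *For every norm,*
$$\sup_{\|\Delta x\|\le\delta}|y-(x+\Delta x)^\top\beta|=|y-x^\top\beta|+\delta\|\beta\|_*=:f_\beta(x,y).$$

This holds because $\Delta x^\top\beta$ ranges over $[-\delta\|\beta\|_*,\delta\|\beta\|_*]$.

Let $\hat\beta$ be the solution of (1) of least Euclidean norm. *Clipped adversarial training* returns
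$$\hat h(x)=\max\{-1,\min\{1,x^\top\hat\beta\}\}.$$
Its adversarial loss at $(x,y)$ is at most $\min\{f_{\hat\beta}(x,y),2\}^2$. We compare it with the minimax excess risk
$$M_{\|\cdot\|}(n,d,\delta)=\inf_{\tilde h}\ \sup_{\mathbb E\|x\|^2\le1,\ |y|\le1}\ \mathbb E\,\mathcal E(\tilde h).$$
The infimum is over all learning rules, including randomized rules and rules with nonlinear output. The moment condition fixes the scale, so $\delta$ is the size of the attack relative to the input. For $\ell_p$ attacks we write $M_p$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

### 1.2 Summary of the contributions

**C-1.** We *determine the minimax rate jointly in $n$, $d$, $\delta$ and $p$, and show that clipped adversarial training attains it.*

**Theorem 2.** *Let $n,d\ge1$, $0<\delta\le1/2$ and $2\le p\le\infty$. Then*
$$M_p(n,d,\delta)\asymp\psi_p:=\min\Big\{1,\ \frac dn,\ \frac{p}{\delta^2n},\ \frac1\delta\sqrt{\frac{\log(e+\delta d/\sqrt n)}{n}}\Big\}.$$
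*Moreover, $M_1(n,d,\delta)\asymp\min\{1,d/n\}$. In every case $\hat h$ attains the upper bound.*

The estimator is trained at the radius at which it is tested, and it has no other parameter. For the three most common attacks the theorem gives:

| Attack | Minimax excess adversarial risk |
|---|---|
| $\ell_1$ | $\min\{1,\ d/n\}$ |
| $\ell_2$ | $\min\{1,\ d/n,\ 1/(\delta^2n)\}$ |
| $\ell_\infty$ | $\min\{1,\ d/n,\ \delta^{-1}\sqrt{\log(e+\delta d/\sqrt n)/n}\}$ |

Since $R(0)\le1$, the best robust parameter lies in the ball $\|\beta\|_*\le1/\delta$. The natural comparison is therefore with clean regression over that ball. For $\ell_\infty$ attacks our rate has the form of the classical rate of convex aggregation [4]. For $\ell_2$ attacks in high dimension, the clean excess risk is at least of order $\min\{1,1/(\delta\sqrt n)\}$ (Section 3.3). The adversarial rate is the *square* of this quantity.

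**C-2.** We *identify the easiest and the hardest attack norms.*

**Theorem 3.** *For every norm on $\mathbb R^d$, every $n\ge1$ and every $0<\delta\le1/2$,*
$$M_2(n,d,\delta)\lesssim M_{\|\cdot\|}(n,d,\delta)\lesssim M_1(n,d,\delta).$$
*If also $\delta\le1/\sqrt d$, then every norm has minimax rate $\min\{1,d/n\}$, and $\hat h$ attains it.*

Section 2 proves the upper bounds and Section 3 the lower bounds.

### 1.3 Related work

**Adversarial generalization of linear models.** Rademacher analyses of adversarial losses [5, 6, 7] give rates of order $n^{-1/2}$ for norm-bounded classes. The closest minimax results are those of Xing, Zhang and Cheng [8], for a linear model with Gaussian covariates under $\ell_2$ attacks, and of Dan, Wei and Ravikumar [9], for Gaussian classification. Javanmard, Soltanolkotabi and Hassani [10] compute the limiting risk of (1) for Gaussian data. Peng and Yang [11] obtain minimax rates in nonparametric regression. Our bounds are non-asymptotic and do not assume that the regression function is linear or smooth.

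**Adversarial training as regularization.** Ribeiro, Zachariah and Schön [12] and Ribeiro et al. [13] use the subdifferential of the dual formulation to relate (1) to minimum-norm interpolation. We use the same subdifferential in Section 2.2. The prediction bounds in [13, 14] concern clean error, with $\delta$ chosen as a tuning parameter. Here the adversary fixes $\delta$.

**Fast rates.** Strongly convex regularized objectives admit dimension-free $1/n$ rates [15]. That result does not cover (1), whose objective can be constant along a segment. For bounded inputs, exp-concavity [16] gives $d/(\delta^2n)$ up to logarithms. For $\ell_2$ attacks, Theorem 2 replaces the product of $d$ and $\delta^{-2}$ by their minimum. Without an adversary, the distribution-free rate $d/n$ is due to Forster and Warmuth [17]. Mourtada, Vaškevičius and Zhivotovskiy [18] obtain it for clipped least squares by a leave-one-out argument, and Proposition 4 extends their result to every norm attack.

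## 2 Clipped adversarial training

Each nontrivial term of $\psi_p$ has its own upper bound. The first needs no assumption on the inputs.

**Proposition 4.** *For every norm, every $\delta>0$ and every distribution with $|y|\le1$, we have $\mathbb E\,\mathcal E(\hat h)\le Cd/n$.*

**Proposition 5.** *For $\ell_p$ attacks with $2\le p<\infty$, if $0<\delta\le1$ and $\mathbb E\|x\|_p^2\le1$, then $\mathbb E\,\mathcal E(\hat h)\le Cp/(\delta^2n)$.*

**Proposition 6.** *For $\ell_p$ attacks with $2\le p\le\infty$, if $0<\delta\le1$ and $\mathbb E\|x\|_p^2\le1$, then for every integer $k\ge1$,*
$$\mathbb E\,\mathcal E(\hat h)\le C\Big(\frac{k\log(e+d/k)}{n}+\frac1{\delta^2k}\Big).$$

*Proof of the upper bounds in Theorem 2.* We always have $\mathcal E(\hat h)\le4$. Given Propositions 4 and 5, only the last term of $\psi_p$ remains. Put $L=\log(e+\delta d/\sqrt n)$. We may assume $\delta^{-1}\sqrt{L/n}\le1$. Then $k=\lceil\delta^{-1}\sqrt{n/L}\rceil$ is at most $2\delta^{-1}\sqrt{n/L}$, and $\log(e+d/k)\le L+\frac12\log L\le2L$. Proposition 6 gives the bound $C\delta^{-1}\sqrt{L/n}$. ∎

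### 2.1 Example: why the output is clipped

No rule with linear output satisfies Proposition 4. The following example adapts an idea of Shamir [19]. Let $d=1$ and $\delta^2n\le1/256$. Under $P_0$, the pair $(x,y)$ always equals $(4\delta,1)$. Under $P_1$, it is replaced by $(1,0)$ with probability $1/(2n)$.

Under $P_0$, the parameter $1/(4\delta)$ has risk $1/16$, while every $\beta\le1/(8\delta)$ has risk at least $25/64$. Under $P_1$, every $\beta>1/(8\delta)$ has risk at least $\beta^2/(2n)\ge2$, while $R(0)\le1$. With probability at least $1/2$, the sample from $P_1$ is identical to the sample from $P_0$. Hence every rule with linear output has expected excess risk at least $1/6$ under one of the two distributions. After clipping, adversarial training has expected excess risk at most $C/n$ under both.

### 2.2 A leave-one-out inequality

Draw $n+1$ points, and write $r_j(\beta)=y_j-x_j^\top\beta$ and $f_j(\beta)=|r_j(\beta)|+\delta\|\beta\|_*$. Let $\beta^\circ$ be the adversarial training solution on all the points, and let $\beta^i$ be the solution without point $i$. Put $f_j^\circ=f_j(\beta^\circ)$. Each $\beta^i$ is independent of point $i$, and $\mathbb E\sum_j(f_j^\circ)^2\le(n+1)\inf_\beta R(\beta)$. Therefore
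$$\mathbb E\,\mathcal E(\hat h)\le\frac{\mathbb E\,\Gamma}{n+1},\qquad \Gamma=\sum_{i=1}^{n+1}\Big[\min\{f_i(\beta^i),2\}^2-(f_i^\circ)^2\Big]. \tag{2}$$
We bound $\Gamma$ for fixed data.

**Growth of the objective.** Since $\partial(f_j^2)=2f_j\,\partial f_j$, optimality of $\beta^\circ$ provides $s_j\in[-1,1]$ and $g$ with $\|g\|\le1$ such that
$$s_jr_j(\beta^\circ)=|r_j(\beta^\circ)|,\qquad g^\top\beta^\circ=\|\beta^\circ\|_*,\qquad \sum_jf_j^\circ(\delta g-s_jx_j)=0. \tag{3}$$
A single $g$ suffices because the subdifferential of the norm is convex. Define the following functions of $\beta$:
$$e_j=f_j-f_j^\circ,\qquad \kappa_j=|r_j|-s_jr_j\ge0,\qquad D=\|\beta\|_*-g^\top\beta\ge0,$$
$$Q_j=e_j^2+2f_j^\circ(\kappa_j+\delta D),\qquad Q_{-i}=\sum_{j\ne i}Q_j .$$
We have $e_j=(\delta g-s_jx_j)^\top(\beta-\beta^\circ)+\kappa_j+\delta D$, so (3) gives
$$\sum_j\big(f_j^2-(f_j^\circ)^2\big)=\sum_jQ_j.$$
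At $\beta=\beta^i$, the terms on the left with $j\ne i$ have a nonpositive sum, and the remaining term is $e_i^2+2f_i^\circ e_i$. Since $Q_i\ge e_i^2$,
$$Q_{-i}(\beta^i)\le2f_i^\circ\,e_i(\beta^i). \tag{4}$$

**The two branches of the loss.** Choose $\sigma_j\in\{-1,1\}$ with $\sigma_js_j\ge0$, so that $\sigma_jr_j(\beta^\circ)=|r_j(\beta^\circ)|$. Set
$$v_j=\sigma_jr_j+\delta\|\beta\|_*-f_j^\circ,\qquad w_j=\delta\|\beta\|_*-f_j^\circ .$$
Then $e_j=\max\{v_j,\,2w_j-v_j\}$, and
$$v_j=-\sigma_jx_j^\top(\beta-\beta^\circ)+\delta(\|\beta\|_*-\|\beta^\circ\|_*). \tag{5}$$
We claim that, for every $\beta$,
$$e_j\le|v_j|+2(w_j)_+,\qquad (w_j)_+^2\le Q_j,\qquad v_j^2\le2Q_j. \tag{6}$$
The first inequality follows from the formula for $e_j$, and the second from $e_j\ge w_j$. For the third, let $\kappa_j'=e_j-v_j=|r_j|-\sigma_jr_j$. Either $\kappa'_j=0$, or $\kappa_j'=2|r_j|$ and $s_jr_j\le0$. In both cases $0\le\kappa_j'\le2\kappa_j$ and $\kappa_j'\le2f_j=2(f_j^\circ+e_j)$. Thus
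$$v_j^2=e_j^2+\kappa_j'(\kappa_j'-2e_j)\le e_j^2+4f_j^\circ\kappa_j\le2Q_j.$$

The vector $v$ can be handled much as in least squares. The terms $(w_j)_+$ account for residuals that change sign. The next lemma controls them by comparing pairs of leave-one-out solutions.

**Lemma 7.** *Let $B$ be a set of indices. Suppose that numbers $a_i\ge0$ satisfy $v_i(\beta)^2\le a_iQ_{-i}(\beta)$ for all $\beta$ and all $i\notin B$. With $A=\sum_{i\notin B}a_i$, we have*
$$\Gamma\le4|B|+32A+512.$$

*Proof.* Write $\hat e_i=e_i(\beta^i)$ and $\omega_i=(w_i(\beta^i))_+$. Let $I=\{i\notin B: f_i^\circ\le2,\ \hat e_i>0\}$. Every term of $\Gamma$ is at most $4$, and terms outside $I\cup B$ are nonpositive. For $i\in I$, the $i$th term is at most $4\hat e_i$.

For $i\in I$, inequality (4) gives $Q_{-i}(\beta^i)\le4\hat e_i$. By (6),
$$\hat e_i\le2\sqrt{a_i\hat e_i}+2\omega_i\le\tfrac12\hat e_i+2a_i+2\omega_i,$$
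and so $\hat e_i\le4a_i+4\omega_i$.

Let $J=\{i\in I:\omega_i>0\}$ and $W=\sum_{i\in J}\omega_i$. If $|J|\le1$, then $\Gamma\le4|B|+4+16A$, as required. Otherwise, for distinct $i,j\in J$, the definition of $w$ gives
$$w_j(\beta^i)+w_i(\beta^j)=\omega_i+\omega_j .$$
By (6), $Q_j(\beta^i)+Q_i(\beta^j)\ge\frac12(\omega_i+\omega_j)^2$. Summing over unordered pairs yields
$$\tfrac12W^2\le\sum_{i\in J}Q_{-i}(\beta^i)\le16A+16W .$$
Hence $W\le A+32$, and $\Gamma\le4|B|+16A+16W\le4|B|+32A+512$. ∎

We also use an elementary fact. Let $\pi_i$ be the diagonal entries of the orthogonal projection onto a subspace of $\mathbb R^{n+1}$. They sum to its dimension, and every $v$ in the subspace satisfies $v_i^2\le\pi_i\|v\|_2^2$. Consequently,
$$v_i^2\le2\pi_i\sum_{j\ne i}v_j^2\qquad\text{whenever }\pi_i\le\tfrac12. \tag{7}$$

### 2.3 Proof of Proposition 4

By (5), all the vectors $v(\beta)$ lie in one subspace of dimension at most $d+1$. Take $B=\{i:\pi_i>1/2\}$, so that $|B|\le2(d+1)$. By (6) and (7), Lemma 7 applies with $a_i=4\pi_i$. It gives $\Gamma\le136(d+1)+512$, and (2) completes the proof. ∎

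### 2.4 Proof of Proposition 5

The curvature of the $\ell_q$ sphere controls every direction except the radial one. We can therefore replace the subspace of Section 2.3 by a line.

If $\beta^\circ\ne0$, let $u=\beta^\circ/\|\beta^\circ\|_q$. Otherwise choose $u$ with $\|u\|_q=1$ and $g^\top u=\|g\|_p$. Let $\bar g$ be the gradient of $\|\cdot\|_q$ at $u$. In both cases $\beta^\circ=\|\beta^\circ\|_qu$ and $g=\lambda\bar g$ for some $\lambda\in[0,1]$.

For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [20]. Hence, whenever $\|b\|_q=1$,
$$\frac{q-1}{2}\|b-u\|_q^2\le1-\bar g^\top b\le2(1-g^\top b).$$
The second inequality is affine in $\lambda$ and holds at $\lambda=0$ and $\lambda=1$. Set $\beta^\perp=\beta-\|\beta\|_qu$. Since $q-1=1/(p-1)$, we obtain
$$\|\beta^\perp\|_q^2\le4p\,\|\beta\|_qD .$$

Next, $Q_j\ge\delta^2\|\beta\|_qD/8$ for every $j$. If $\delta\|\beta\|_q\le2f_j^\circ$, this follows from $Q_j\ge2f_j^\circ\delta D$. Otherwise $e_j\ge\delta\|\beta\|_q/2$, and it follows from $D\le2\|\beta\|_q$. Summing over $j\ne i$ gives
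$$\|\beta^\perp\|_q^2\le\gamma\,Q_{-i},\qquad\gamma=\frac{32p}{\delta^2n}.$$

By (5), we can write $v=v'-\eta$, where
$$v_j'=(\|\beta\|_q-\|\beta^\circ\|_q)(\delta-\sigma_jx_j^\top u),\qquad \eta_j=\sigma_jx_j^\top\beta^\perp .$$
Hölder's inequality gives $\eta_j^2\le\gamma\|x_j\|_p^2Q_{-i}$ for all $i,j$. The vectors $v'(\beta)$ lie in one subspace of dimension at most one. Define $\pi_i$ from this subspace, and let $B=\{i:\pi_i>1/2\}$, so that $|B|\le1$. Put $K=\sum_j\|x_j\|_p^2$. For $i\notin B$, inequalities (7) and (6) give
$$v_i^2\le4\pi_i\sum_{j\ne i}(v_j+\eta_j)^2+2\eta_i^2\le\Big[8\pi_i(2+\gamma K)+2\gamma\|x_i\|_p^2\Big]Q_{-i}.$$
Lemma 7 thus applies with $A\le16+10\gamma K$. Since $\mathbb EK\le n+1\le2n$, we have $\mathbb EA\le16+640p/\delta^2$. The result follows from (2). ∎

### 2.5 Proof of Proposition 6

We combine offset symmetrization [21] with Maurey's sampling argument, in the localized form used for convex aggregation [22, 23]. Write $P$ and $P_n$ for population and sample averages.

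**Step 1: removing large residuals.** Let $\beta^*$ minimize the continuous, coercive function $R(\beta)$. Put $f^*=f_{\beta^*}$ and $\hat f=f_{\hat\beta}$. Comparison with $\beta=0$ shows that $\delta\|\hat\beta\|_q\le1$. Since $f_\beta$ is nonnegative and convex in $\beta$, optimality gives $P_n((1-t)\hat f+tf^*)^2\ge P_n\hat f^2$ for $t\in[0,1]$. Differentiating at zero gives $P_n[\hat f(\hat f-f^*)]\le0$. Therefore
$$\mathcal E(\hat h)\le P\big[\min\{\hat f,2\}^2-(f^*)^2\big]-P_n\big[2\hat f(\hat f-f^*)\big]. \tag{8}$$

On $\{f^*>3\}$, the first integrand is at most $-(f^*)^2/2$ and the second is at least $-(f^*)^2/2$. This set thus contributes at most zero to the expectation of (8).

On $\{f^*\le3\}$, define
$$G_\beta=\min\{f_\beta,3\}-f^*,\qquad H_\beta=2f^*G_\beta+\tfrac32G_\beta^2,$$
and set both functions to zero elsewhere. On this set, the first integrand in (8) is at most $H_{\hat\beta}-G_{\hat\beta}^2/2$. The second is at least $H_{\hat\beta}+G_{\hat\beta}^2/2$, because $t\mapsto t(t-f^*)$ is increasing for $t\ge3$. Also $|H_\beta|\le11|G_\beta|\le33$. With $\lambda=1/242$, we get
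$$
\begin{aligned}
\mathbb E\,\mathcal E(\hat h)&\le\mathbb E\sup_{\delta\|\beta\|_q\le1}\big[(P-P_n)H_\beta-\lambda(P+P_n)H_\beta^2\big]\\
&\le\frac2n\,\mathbb E\sup_{\delta\|\beta\|_q\le1}\sum_{i=1}^n\big[\xi_iH_\beta(x_i,y_i)-\lambda H_\beta(x_i,y_i)^2\big],
\end{aligned}\tag{9}
$$
where the $\xi_i$ are independent uniform signs. The second line follows by replacing $P$ with an independent sample and randomly swapping corresponding points. The swaps leave the quadratic term unchanged.

Now condition on the sample. We can write $H_\beta(x_i,y_i)=\phi_i(x_i^\top\beta,\tau)$, where $\tau=\delta\|\beta\|_q\in[0,1]$. Each $\phi_i$ is bounded by $33$ and is $9$-Lipschitz in each argument. Rounding $\tau$ to $\{0,1/k,\dots,1\}$ changes the sum in (9) by at most $12n/k$.

**Step 2: covering the fitted values.** Let $X$ be the design matrix, with columns $X_j$. If $\delta\|\beta\|_q\le1$, Hölder's inequality and the triangle inequality in $\ell_{p/2}$ give
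$$\sum_j|\beta_j|\,\|X_j\|_2\le\rho_0:=\frac1\delta\Big(\sum_i\|x_i\|_p^2\Big)^{1/2}.$$
Thus $X\beta$ lies in the convex hull $T$ of $0$ and the points $\pm\rho_0X_j/\|X_j\|_2$ with $X_j\neq0$. Let $\mathcal C$ be the set of averages of $k$ such points, allowing repetitions. Then
$$|\mathcal C|\le\binom{2d+k}{k}\le\big(e(1+2d/k)\big)^k.$$
Put $\rho=\rho_0/\sqrt k$. For each $t\in T$, averaging $k$ independent draws from a convex representation of $t$ gives a random $c'\in\mathcal C$ with $\mathbb Ec'=t$ and $\mathbb E\|c'-t\|_2^2\le\rho^2$. In particular, the cells $T_c=\{t\in T:\|t-c\|_2\le\rho\}$, $c\in\mathcal C$, cover $T$.

For $t\in T_c$ we have $\mathbb E\|c'-c\|_2\le2\rho$, and hence
$$\xi^\top(t-c)=\mathbb E_{c'}\,\xi^\top(c'-c)\le2\rho\max_{c''\in\mathcal C}\frac{\xi^\top(c''-c)}{\|c''-c\|_2},$$
with $0/0=0$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E_\xi\sup_{t\in T_c}\xi^\top(t-c)\le2\rho\sqrt{2\log|\mathcal C|}. \tag{10}$$

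**Step 3: combining the cells.** There are $N=(k+1)|\mathcal C|$ pairs $(c,\tau)$. Fix one and write $\phi(t)=(\phi_i(t_i,\tau))_{i\le n}$. For $t\in T_c$ we have $\|\phi(t)-\phi(c)\|_2\le9\rho$. Therefore
$$\xi^\top\phi(t)-\lambda\|\phi(t)\|_2^2\le Y_{c,\tau}+Z_{c,\tau}+81\lambda\rho^2,$$
where
$$Y_{c,\tau}=\xi^\top\phi(c)-\tfrac\lambda2\|\phi(c)\|_2^2,\qquad Z_{c,\tau}=\sup_{t\in T_c}\xi^\top\big(\phi(t)-\phi(c)\big).$$
Since $\mathbb E_\xi e^{\lambda Y_{c,\tau}}\le1$, we have $\mathbb E_\xi\max Y_{c,\tau}\le\lambda^{-1}\log N$.

The contraction principle and (10) give $\mathbb E_\xi Z_{c,\tau}\le18\rho\sqrt{2\log N}$. A convex $L$-Lipschitz function of independent signs exceeds its mean by $s$ with probability at most $e^{-s^2/(8L^2)}$ [24, Theorem 6.10]. This applies to $Z_{c,\tau}$ with $L=9\rho$. A union bound gives $\mathbb E_\xi\max Z_{c,\tau}\le C\rho\sqrt{\log N}$.

The conditional expectation of the last supremum in (9) is thus at most $C(\log N+\rho^2+n/k)$. Finally, $\log N\le Ck\log(e+d/k)$ and $\mathbb E\rho^2\le n/(\delta^2k)$. ∎

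## 3 Lower bounds for arbitrary predictors

**Proposition 8.** *Let $0<\delta\le1/2$. The following bounds hold even for distributions with $\|x\|\le1$ and $y\in\{-1,1\}$.*

1. *$M_1\gtrsim\min\{1,d/n\}$.*
2. *$M_{\|\cdot\|}\gtrsim\min\{1,d/n,1/(\delta^2n)\}$ for every norm.*
3. *$M_p\gtrsim\psi_p$ for $2\le p\le\infty$.*

*Proof of Theorems 2 and 3.* Parts 1 and 3 match the upper bounds of Section 2, which proves Theorem 2. Theorem 3 follows from part 2, Proposition 4, and the rates for $M_1$ and $M_2$. ∎

### 3.1 A reduction to clean regression

A nonlinear predictor can be locally constant and so avoid the penalty $\delta\|\beta\|_*$. We prevent it from gaining in this way by shifting each input in a label-dependent direction that the adversary can undo. Shifts of this kind are used for Gaussian classification in [9]. Here the direction must be the same for all hypotheses, so that it does not reveal the unknown parameter.

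Fix $c_0=10^{-5}$, and let $d_H$ denote Hamming distance.

**Lemma 9.** *Let $k\ge1$ and $m\ge2$ be integers, and let $0<\varepsilon\le c_0\min\{1,k\log(m)/n\}$. Let $z$ be a random vector with $\|z\|\le1/2$, and let $\|g\|\le1$. Given vectors $\beta_\theta$ indexed by $\theta\in\{1,\dots,m\}^k$, put $S_\theta=z^\top\beta_\theta$. Suppose that:*

*(a) $\mathbb E(S_\theta-S_{\theta'})^2\ge\varepsilon\,d_H(\theta,\theta')/k$ for all $\theta,\theta'$, and the average of $\mathbb ES_\theta^4$ over $\theta$ is at most $81\varepsilon^2$;*

*(b) $\delta g^\top\beta_\theta\le1/5$ and $\gamma_\theta:=\delta(\|\beta_\theta\|_*-g^\top\beta_\theta)\le c_0\varepsilon$ for all $\theta$.*

*Then $M_{\|\cdot\|}\ge\varepsilon/300$.*

*Proof.* Draw $\theta$ uniformly. Let $\mu_\theta$ be $S_\theta$ clipped to $[-1/2,1/2]$. Draw $y\in\{-1,1\}$ with $\mathbb E[y\mid z]=\mu_\theta$, and set
$$x=z+\delta yg.$$
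Then $\|x\|\le1$. The adversary can move $x$ to $z$, so $R(h)\ge R_0(h):=\mathbb E(y-h(z))^2$ for every $h$. Since $|S_\theta-\mu_\theta|\le S_\theta^2$,
$$R_0(h)-R_0(\beta_\theta)=\mathbb E(h-\mu_\theta)^2-\mathbb E(S_\theta-\mu_\theta)^2\ge\tfrac12\mathbb E(h-S_\theta)^2-2\mathbb ES_\theta^4. \tag{11}$$

On the other hand, Lemma 1 gives
$$f_{\beta_\theta}=\max\{1-yS_\theta+\gamma_\theta,\ \ yS_\theta-1+2\delta g^\top\beta_\theta+\gamma_\theta\}.$$
By (b), the second entry is at most $|S_\theta|-1/2\le S_\theta^2$. As $f_{\beta_\theta}\ge0$, it follows that $f_{\beta_\theta}^2\le(1-yS_\theta+\gamma_\theta)^2+S_\theta^4$. Using $\mathbb E[yS_\theta]\ge0$, we obtain
$$R(\beta_\theta)\le R_0(\beta_\theta)+3c_0\varepsilon+\mathbb ES_\theta^4. \tag{12}$$

Let $\tilde h$ be any learning rule, and let $\hat\theta$ index the $S_\theta$ closest to $\tilde h$ in $L^2(z)$. The triangle inequality and (a) give
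$$\mathbb E_z(\tilde h-S_\theta)^2\ge\frac{\varepsilon\,d_H(\hat\theta,\theta)}{4k}.$$
The sample is a fixed function of $n$ copies of $(z,y)$. Compare each copy with the law under which $y$ is an independent uniform sign. The Kullback–Leibler divergence is at most $\mathbb E\mu_\theta^2$, whose average over $\theta$ is at most $9\varepsilon$. The mutual information between $\theta$ and the sample is therefore at most $9n\varepsilon\le\frac12k\log m$.

Put $\alpha=\mathbb E\,d_H(\hat\theta,\theta)/k$. Fano's inequality in each coordinate and concavity of the binary entropy $h_2$ give $\frac12\log m\le h_2(\alpha)+\alpha\log m$. Since $h_2(1/20)<0.3\log2$, this forces $\alpha\ge1/20$. Averaging (11) and (12) now yields
$$\mathbb E\,\mathcal E(\tilde h)\ge\frac{\varepsilon}{160}-243\varepsilon^2-3c_0\varepsilon\ge\frac{\varepsilon}{300}.\qquad∎$$

### 3.2 Proof of Proposition 8

Whenever $m=2$ below, we take $k\le n$ and $\varepsilon=c_0k/(2n)$.

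**A baseline.** For any norm, choose $u,g$ with $\|u\|_*=\|g\|=g^\top u=1$. Take $k=1$, $m=2$, $z=g/2$ and $\beta_\theta=2\sqrt\varepsilon\,\theta u$. Then $S_\theta=\sqrt\varepsilon\,\theta$ and $\gamma_\theta=0$, so Lemma 9 gives $M_{\|\cdot\|}\gtrsim1/n$. This covers the cases below in which the prescribed $k$ rounds to zero.

**Part 1.** Take $k=\min\{n,d\}$ and $m=2$. Let $\mathbf e_a$ be the coordinate vectors and let $J$ be uniform on $\{1,\dots,k\}$. Set
$$z=\tfrac12\mathbf e_J,\qquad g=\mathbf e_1,\qquad\beta_\theta=2\sqrt\varepsilon\Big(\mathbf e_1+\sum_{a=1}^k\theta_a\mathbf e_a\Big).$$
The first coordinate of $\beta_\theta$ is a largest one, so $\gamma_\theta=0$. Both $|S_\theta|$ and $\delta g^\top\beta_\theta$ are at most $3\sqrt\varepsilon$, and the separation in (a) holds with equality. Lemma 9 applies.

**Part 2.** Take $m=2$ and $k=\lfloor(c_0/32)\min\{n,d,\delta^{-2}\}\rfloor\ge1$. Fix a subspace $F\subseteq\mathbb R^d$ of dimension $k+1$. John's theorem [25], applied to $(F,\|\cdot\|_*)$, provides an inner product with norm $|\cdot|$ and a finitely supported random vector $V\in F$ such that $|V|=1$ and, for all $\beta\in F$,
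$$|\langle V,\beta\rangle|\le\|\beta\|_*\le|\beta|,\qquad\mathbb E\langle V,\beta\rangle^2=\frac{|\beta|^2}{k+1}.$$
Let $b_0$ be a value of $V$, and complete it to an orthonormal basis $b_0,\dots,b_k$. By the Hahn–Banach theorem, there are $g$ and $z=z(V)$ in $\mathbb R^d$, with $\|g\|\le1$ and $\|z\|\le1/2$, such that for $\beta\in F$,
$$g^\top\beta=\langle b_0,\beta\rangle,\qquad z^\top\beta=\tfrac14\big(\langle V,\beta\rangle-\langle V,b_0\rangle\langle b_0,\beta\rangle\big).$$
Set
$$\beta_\theta=\frac{b_0}{8\delta}+\sqrt{8\varepsilon}\sum_{a=1}^k(-1)^{\theta_a}b_a.$$
Then $\mathbb E(S_\theta-S_{\theta'})^2=2\varepsilon\,d_H(\theta,\theta')/(k+1)$. The fourth-moment bound for sums of independent signs shows that the average of $\mathbb ES_\theta^4$ is at most $3(8\varepsilon)^2/4^4\le\varepsilon^2$. Finally, $\delta g^\top\beta_\theta=1/8$ and
$$\gamma_\theta\le\sqrt{1/64+8\delta^2k\varepsilon}-1/8\le32\delta^2k\varepsilon\le c_0\varepsilon .$$
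Lemma 9 applies.

**Part 3.** We use $N=2km\le d$ coordinates and set the others to zero. Let $\zeta$ be uniform on $\{-1,1\}^{km}$, indexed by pairs $(a,l)$ with $a\le k$ and $l\le m$. Let $\mathbf 1_\theta\in\mathbb R^{km}$ be the indicator of the pairs $(a,\theta_a)$. Set
$$z=\tfrac12N^{-1/p}(\zeta,-\zeta),\qquad g=N^{-1/p}\mathbf 1,\qquad\beta_\theta=\frac{N^{-1/q}}{8\delta}\mathbf 1+2N^{1/p}\sqrt{\frac\varepsilon k}\,(\mathbf 1_\theta,0).$$
Then $S_\theta=\sqrt{\varepsilon/k}\sum_a\zeta_{a,\theta_a}$, which satisfies (a).

To check (b), let $U$ be a uniformly chosen coordinate of $\delta N^{1/q}\beta_\theta\in\mathbb R^N$, and put $\nu=2\delta\sqrt{k\varepsilon}$. Then $U$ equals $1/8+2m\nu$ with probability $1/(2m)$, and $1/8$ otherwise. Moreover,
$$\delta g^\top\beta_\theta=\mathbb EU=\tfrac18+\nu,\qquad\gamma_\theta=(\mathbb EU^q)^{1/q}-\mathbb EU .$$
The first condition in (b) therefore holds if $\nu\le1/16$.

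We need two bounds on $\gamma_\theta$. For $\bar U=U/\mathbb EU$, concavity gives $\bar U^{q-1}\le1+(q-1)(\bar U-1)$. Hence $(\mathbb E\bar U^q)^{1/q}\le\mathbb E\bar U^q\le1+(q-1)\operatorname{Var}\bar U$. Since $q-1\le2/p$ and $\operatorname{Var}U\le2m\nu^2$,
$$\gamma_\theta\le\frac{32m\nu^2}{p}. \tag{13}$$
The triangle inequality in $L^q$ gives the second bound:
$$\gamma_\theta\le\nu\big((2m)^{1/p}-1\big)\le\frac{2\nu\log(2m)}p\qquad\text{if }\log(2m)\le p. \tag{14}$$
For $p=\infty$, both bounds read $\gamma_\theta=0$.

*Dense hypotheses.* Let
$$\varphi=\min\Big\{1,\ \frac dn,\ \frac p{\delta^2n},\ \frac1{\delta\sqrt n}\Big\},\qquad m=2,\qquad k=\Big\lfloor\frac{c_0n\varphi}{256}\Big\rfloor\ge1.$$
Then $N=4k\le d$ and $\nu^2=2c_0\delta^2k^2/n\le2c_0$. By (13), $\gamma_\theta\le256\delta^2k\varepsilon/p\le c_0\varepsilon$. Lemma 9 gives $M_p\gtrsim\varphi$.

*Sparse hypotheses.* Put $\Lambda=\delta^2n\psi_p^2$ and $c_1=c_0^3/256$. If $\Lambda<2/c_1$, then $\psi_p\le\sqrt{2/c_1}\,\varphi$, and the dense case suffices. Assume $\Lambda\ge2/c_1$. The definition of $\psi_p$ gives
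$$\Lambda\le p\psi_p\le p,\qquad d\ge(e^\Lambda-e)\sqrt n/\delta .$$
Choose
$$m=\lfloor e^{c_1\Lambda}\rfloor,\qquad k=\Big\lceil\frac1{\delta^2\psi_p}\Big\rceil\le\frac2{\delta^2\psi_p},\qquad\varepsilon=\frac{c_0c_1\psi_p}2 .$$
We have $\log m\ge c_1\Lambda/2$, so $k\log(m)/n\ge c_1\psi_p/2$ and $\varepsilon$ is admissible. There are enough coordinates, because
$$N\le\frac{4e^{c_1\Lambda}}{\sqrt\Lambda}\cdot\frac{\sqrt n}\delta\le d.$$
Also $\nu\le2\sqrt{c_0c_1}\le1/16$ and $\log(2m)\le2c_1\Lambda\le p$. By (14),
$$\gamma_\theta\le8\sqrt{c_0}\,c_1^{3/2}\psi_p=c_0\varepsilon.$$
Lemma 9 gives $M_p\gtrsim\psi_p$. ∎

### 3.3 Comparison with the clean risk

Take the construction of part 1 with $k=\min\{n,d,\lfloor\sqrt n/\delta\rfloor\}$, and let the learner observe $z$ directly. Then $\|z\|_2\le1$ and $\|\beta_\theta\|_2^2\le36k\varepsilon\le\delta^{-2}$. Inequality (11) and the Fano argument show that every rule has worst-case *clean* excess risk at least of order
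$$\min\Big\{1,\ \frac dn,\ \frac1{\delta\sqrt n}\Big\}$$
over the ball $\|\beta\|_2\le1/\delta$. This is the familiar slow rate (cf. [19]), and it justifies the comparison in Section 1.2.

## 4 Conclusion

We have determined the distribution-free minimax excess risk of adversarially robust linear regression for $p=1$ and for $2\le p\le\infty$. Adversarial training attains it once its predictions are clipped. The geometry of the dual norm explains the rates. A curved dual sphere gives dimension-free fast rates, while the flat faces of the $\ell_1$ and $\ell_\infty$ balls allow clean regression problems to be embedded in the robust one.

Two questions remain. For $1<p<2$, our bounds determine the rate only when $\min\{n,d\}\lesssim\delta^{-2}$. Our guarantees also hold in expectation, and the optimal dependence on the confidence level is open.
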